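# Coherence Pursuit of Short Dependencies: A Sylvester–Gallai Theorem with Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $\delta n^2$ pairs among $n$ points of $\mathbb C^m$ lie on lines that contain a third point. The robust Sylvester–Gallai theorem places $\Omega(\delta n)$ of the points in a flat of dimension $O(1/\delta)$. This paper lowers the dimension exponentially, at the smallest possible polynomial cost in size. For every $\varepsilon>0$, some flat of dimension $O_\varepsilon(\log^2(1/\delta))$ contains $(\delta/9)^{2+\varepsilon}n$ points, and the exponent 2 is optimal. With a larger polynomial loss the dimension falls to $O_\varepsilon(\log^{1+\varepsilon}(1/\delta))$, and the exponent 1 is also optimal. It follows that every $\delta$-Sylvester–Gallai configuration is covered by $\mathrm{poly}(1/\delta)$ flats of this dimension. The method applies to dependencies among any fixed number $q$ of vectors, with arbitrary coefficients. It shows that $n^{q/2}$ dependencies is the threshold beyond which polynomially many vectors must lie in a subspace of polylogarithmic dimension. The proof uses the statistic of Coherence Pursuit, namely the row norms of a normalized Gram matrix, taken at order $\log(1/\delta)$.

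## I. Introduction

Many local linear dependencies force a data set to have low-dimensional structure. The classical example is the Sylvester–Gallai theorem, whose complex form is due to Kelly [2]. Given a finite set of points, call a line *special* if it contains at least three of them, and call a pair of points *special* if it spans a special line. If all pairs are special, the set is planar. If only $\delta n^2$ pairs are special, then $\Omega(\delta n)$ points lie in a flat of dimension $O(1/\delta)$ [3], [4], [6].

Additive combinatorics has a parallel statement. By Freiman's lemma, a real set with $|A+A|\le K|A|$ has dimension $O(K)$. Here much more is true. The weak polynomial Freiman–Ruzsa (PFR) theorem [11], [12] gives a subset of size $K^{-O(1)}|A|$ and dimension $O(\log 2K)$.

This paper addresses the corresponding problem for collinearity.

> Do $\delta n^2$ special pairs force a $\delta^{O(1)}$ fraction of the points into a flat of dimension polylogarithmic in $1/\delta$? If so, what is the best exponent of $\delta$?

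The analogy above suggests the question, although we have not seen it stated in print in this form. To our knowledge, no dimension bound better than $O(1/\delta)$ was available. The additive proofs do not apply, because every collinear triple may have its own coefficients and there is no group to work in. We show that the answer is yes and that the critical exponent is 2.

### A. The dependency structure

Collinear triples are a special case of the following model.

**Data Model 1.** The data are nonzero vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb C^m$, not necessarily distinct. For a fixed $q\ge3$, a *relation* is a $q$-element set $R\subseteq[n]$ such that
$$\sum_{i\in R}c_{R,i}\,\mathbf v_i=0\qquad\text{with every } c_{R,i}\ne0 .$$
We are given a nonempty family $\mathcal C$ of relations.

Every minimal dependent set of size $q$ is a relation. Nothing is assumed about the sizes of the coefficients or the angles between the vectors. A finitely generated field of characteristic zero embeds in $\mathbb C$, so all results hold over every field of characteristic zero.

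### B. Notation and definitions

Logarithms are natural, and $L(\delta)=1+\log(1/\delta)$ for $0<\delta\le1$. A flat is an affine subspace. We write $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Constants denoted by $C$ depend only on their subscripts and may change from line to line. No constant depends on $n$ or $m$.

**Definition 1.** Let $(\mathbf x_i)_{i\in S}$ be nonzero vectors in an inner product space, and let $\pi$ be a probability distribution on $S$. Put
$$\varphi_i(j)=\frac{|\langle\mathbf x_i,\mathbf x_j\rangle|}{\|\mathbf x_i\|}.$$
The *coherence value of order $r$* of the point $i$ is $\sum_j\pi(j)\varphi_i(j)^r$.

This is a weighted variant of the score of Rahmani and Atia [1], who use orders 1 and 2.

## II. Related Work

A set of $n$ points is a *$\delta$-Sylvester–Gallai configuration* if each point forms a special pair with at least $\delta n$ others. Barak, Dvir, Wigderson and Yehudayoff [3] bounded the dimension of such a set by $O(1/\delta^2)$, by scaling the matrix of dependencies. Dvir, Saraf and Wigderson [4] obtained $O(1/\delta)$, and the constant was improved in [5]. The average-case form quoted above appears in [4, Corollary 1.11] and [6, Claim 3.2]. Extensions to subspace arrangements appear in [5], [7]. The order $1/\delta$ is optimal for the dimension of the whole configuration, as a union of generic lines shows. That example, however, consists of a few pieces of very low dimension.

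Dvir and Gopi [9] and Zahl [10] find flats with many points in sets that have many $r$-rich lines. Their constants depend on the ambient dimension, and their savings are powers of $r$. Here $r=3$ and the ambient dimension is unrestricted.

For additive relations, the weak PFR theorem follows from the reduction of Green, Manners and Tao [11] and the proof of Marton's conjecture by Gowers, Green, Manners and Tao [12]. Cohen [13] showed that subsets of $\mathbb F_2^m$ with $|A+A|\le|A|^{2-\eta}$ meet a subspace of logarithmic dimension in polynomially many points. These arguments rely on sums of independent random variables. We borrow from [11], [12] the strategy of passing to an extremizer that balances density against size.

Several other ingredients also have precedents. Dvir, Saraf and Wigderson [8] used the fact that a short dependency contains a correlated pair, while most pairs in isotropic position are nearly orthogonal. Our extremal problem is the $p$-spectral radius of a hypergraph [14]. Our scaling is a maximum-norm counterpart of the one in [3], in the spirit of assignment scaling [15]. Exponential weights combined with a triangle inequality are a known way to prove decay of extremizers in harmonic analysis [16].

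### A. Motivation and summary of contributions

The known rank bounds have two limitations.

**Dimension.** They use second moments, and they stop at dimension $1/\delta$.

**Sparse families.** With $n^{3/2+\eta}$ special pairs they give a flat of dimension $n^{1/2-\eta}$, which is still polynomial in $n$.

The contributions are as follows.

- We find $(\delta/9)^{2+\varepsilon}n$ points in dimension $O_\varepsilon(L(\delta)^2)$, and $(\delta/9)^{O(1/\varepsilon)}n$ points in dimension $O_\varepsilon(L(\delta)^{1+\varepsilon})$. The exponent 2 of $\delta$ and the exponent 1 of $L(\delta)$ cannot be lowered.
- We cover an entire $\delta$-Sylvester–Gallai configuration by polynomially many such flats.
- For dense families of relations of length $q$, we show that the critical exponent of $\delta$ is $2/(q-2)$.
- For arbitrary families, we show that the threshold for low-dimensional structure is $n^{q/2}$ relations.

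We do not obtain dimension $O(L(\delta))$ and polynomial loss simultaneously. At that dimension, our exponent of $\delta$ grows like $\log\log(1/\delta)$.

## III. Proposed Method

Coherence Pursuit [1] normalizes the data, forms the Gram matrix, and reads low-dimensional structure from the norms of its rows. Procedure 1 uses the same operations to bound a dimension. It is a device for the proof, and no claim is made about its running time.

---

**Procedure 1: Localization of a family of relations**

**Parameter:** $1<p<2$.

**1. Weighting.** Choose a maximizer $f$ of
$$\lambda=\max\Big\{\sum_{R\in\mathcal C}\prod_{i\in R}f(i)\;:\;f\ge0,\ \sum_i f(i)^p=1\Big\}.\tag{1}$$
Let $S$ be the support of $f$. Define the probability distributions
$$\pi(i)=f(i)^p,\qquad Q(R)=\lambda^{-1}\prod_{i\in R}f(i).$$

**2. Normalization.** Rescale each $\mathbf v_i$, $i\in S$, to a vector $\mathbf x_i$ as in Lemma 8. Choose the inner product on their span for which $\sum_i\pi(i)\mathbf x_i\mathbf x_i^*$ is the identity.

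**3. Coherence measurement.** Form the rows $\varphi_i$ of Definition 1.

**Output:** The subspace $\mathcal U=\operatorname{span}\{\mathbf v_i:i\in S\}$. Steps 2 and 3 serve to bound its dimension $d$.

---

The following three subsections are informal.

### A. Dependent points have large coherence values

After normalization a typical vector has length about $\sqrt d$. In a fixed fraction of its relations, it is a combination of the other members with coefficients of modulus at most one. Each such relation supplies a partner $j$ with $\varphi_i(j)\gtrsim\sqrt d$. If the partners have total weight $\delta$, the coherence value of order $r$ is at least about $\delta\,(c\sqrt d)^r$.

The coherence value of order 2 equals 1. Taking $r=2$ therefore gives the known bound $d\lesssim1/\delta$.

### B. Extremal weights keep coherence values small

Suppose that a row $\varphi_i$ has a heavy tail. A large value at one member of a relation forces large values at other members. Moving weight toward the tail would then increase the objective in (1), which is impossible. Quantitatively, the coherence value of order $r$ is at most $(Cr^{\kappa/2})^r$, where
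$$\kappa=\frac{2\log(q-1)}{\log\frac{q-1}{p-1}}<2 .\tag{2}$$

### C. Subspace identification

Comparing the two estimates at $r\approx\log(1/\delta)$ gives $d\lesssim\log^\kappa(1/\delta)$. The support $S$ is large because the value of (1) is at least its value at uniform weights. The parameter $p$ trades the size of $S$ against its dimension.

## IV. Theoretical Investigations

We first state the general dimension bound. We then apply it to dense families, to Sylvester–Gallai configurations, and to sparse and additive families. The proofs are in Sections VI and VII.

### A. Localization

Draw $R\sim Q$, and let $X_1,\dots,X_q$ be its elements in uniformly random order.

**Theorem 1.** *Under Data Model 1, for every $1<p<2$ and every maximizer of (1),*
$$\dim\mathcal U\le C_{p,q}\,\big(1+I(X_1;X_2)\big)^{\kappa},$$
*where $\kappa$ is given by (2). For fixed $q$, the constant is bounded when $p$ ranges over a compact subset of $(1,2)$.*

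### B. Dense families of relations

**Assumption 1.** Any $q-1$ indices lie in at most $\Delta$ members of $\mathcal C$, and $|\mathcal C|\ge\delta\Delta n^{q-1}$, where $0<\delta\le1$.

For $\gamma>2/(q-2)$, define
$$\kappa_q(\gamma)=\frac{2\log(q-1)}{\log\dfrac{(q-1)\big((q-1)\gamma-1\big)}{\gamma+1}} .$$
This function decreases from 2 to 1 as $\gamma$ increases from $2/(q-2)$ to infinity.

**Theorem 2.** *Suppose that Data Model 1 and Assumption 1 hold.*

*(i) For every $\gamma>2/(q-2)$, some subspace of dimension at most $C_{q,\gamma}L(\delta)^{\kappa_q(\gamma)}$ contains at least $\delta^\gamma n$ of the vectors.*

*(ii) Some subspace of dimension at most $C_qL(\delta)$ contains at least $\delta^{\,3+\log L(\delta)}\,n$ of the vectors.*

### C. Sylvester–Gallai configurations

For $q=3$ the exponent is $\kappa_3(\gamma)=\log4\big/\log\frac{4\gamma-2}{\gamma+1}$. For example, $\kappa_3(5)<1.27$.

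**Theorem 3.** *Suppose that $n$ distinct points of $\mathbb C^m$ determine at least $\delta n^2$ unordered special pairs. For every $\gamma>2$, some flat of dimension at most $C_\gamma L(\delta)^{\kappa_3(\gamma)}$ contains at least $(\delta/9)^\gamma n$ of the points.*

**Remark 1.** The parameter $\delta$ may depend on $n$. For every $\varepsilon>0$, a set with $n^{3/2+\eta}$ special pairs has $\Omega(n^{2\eta-\varepsilon})$ points in a flat of dimension $O_\varepsilon(\log^2n)$.

**Theorem 4.** *For every $\gamma>2$, each $\delta$-Sylvester–Gallai configuration in $\mathbb C^m$ is contained in a union of at most $(12/\delta)^{13\gamma}$ flats, each of dimension at most $C_\gamma L(\delta)^{\kappa_3(\gamma)}$.*

### D. Sparse families and additive quadruples

The next result does not require Assumption 1.

**Theorem 5.** *For $q\ge3$ and $0<\varepsilon<1$ there is a constant $C_{q,\varepsilon}$ with the following property. Under Data Model 1, suppose that no subspace of dimension at most $C_{q,\varepsilon}(1+\log n)^2$ contains more than $s$ of the vectors. Then*
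$$|\mathcal C|\le(ns)^{q/2}\,(n/s)^{\varepsilon}.$$

In particular, for any fixed $\eta>0$, a family of $n^{q/2+\eta}$ relations forces polynomially many vectors into dimension $O(\log^2n)$.

**Corollary 6.** *Let $A\subset\mathbb C^m$ have $n$ elements, and suppose that $a+b=c+d$ has at least $n^3/K$ solutions in $A$. For every $\varepsilon>0$, some flat of dimension at most $C_\varepsilon(1+\log K)^2$ contains at least $(48K)^{-1-\varepsilon}n$ elements of $A$.*

**Remark 2.** Corollary 6 does not supersede the weak PFR theorem. That theorem, combined with the Balog–Szemerédi–Gowers theorem, gives dimension $O(\log 2K)$ but loses a larger power of $K$. Conversely, proving Theorem 2(ii) with a constant exponent of $\delta$ would reprove the weak PFR theorem. We leave that strengthening open.

## V. Extremal Examples

Throughout this section, $\mathbf e_i$ denotes a standard basis vector. All the examples are real.

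### A. The exponent of $\delta$

Let $N,M\ge2q$. Take the $n=M\binom N2$ vectors
$$\mathbf e_i-2^t\mathbf e_j,\qquad 1\le i<j\le N,\quad 1\le t\le M .$$
Choose $i_1<\dots<i_q$ and positive integers $t_1,\dots,t_{q-1}$ with sum $t\le M$. By telescoping, the vectors $\mathbf e_{i_k}-2^{t_k}\mathbf e_{i_{k+1}}$ for $k<q$, together with $\mathbf e_{i_1}-2^t\mathbf e_{i_q}$, form a relation. This gives $\binom Nq\binom M{q-1}$ relations, and any $q-1$ members of one determine the last. Hence Assumption 1 holds with $\Delta=1$ and $\delta=c_qN^{2-q}$, for some $c_q>0$.

Consider a subspace of dimension $d$. Form the graph on $[N]$ whose edges are the pairs $\{i,j\}$ represented in the subspace. Vectors representing the edges of a forest are independent, as one sees by removing leaves. The graph therefore has at most $2d$ non-isolated vertices, and the subspace contains at most
$$2d^2M\le C_q\,d^2\,\delta^{2/(q-2)}\,n$$
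vectors. Thus an exponent $\gamma<2/(q-2)$ in Theorem 2 would force $d$ to be polynomial in $1/\delta$.

The vectors are pairwise nonparallel, so rescaling them onto a generic affine hyperplane gives distinct points. With $q=3$, this shows that the exponent 2 in Theorem 3 is optimal.

Replacing every $2^t$ by 1 gives at least $\binom NqM^q$ relations, with the same bound $2d^2M$ for subspaces. Hence Theorem 5 is sharp up to the factor $(n/s)^\varepsilon$ and powers of $\log n$.

### B. The dimension

Take the grid $\{0,\dots,2b-1\}^k$ with $b\ge2$. Two distinct points that are congruent modulo 2 have their midpoint in the grid. There are therefore at least $\delta n^2$ special pairs, with $\delta=2^{-k-2}$.

A flat of dimension less than $k$ contains at most $n/(2b)$ points, and $b$ is arbitrary. So dimension $\log_2(1/\delta)-2$ is necessary to capture any positive fraction that depends only on $\delta$.

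### C. Additive quadruples

The set $\{t\mathbf e_0+\mathbf e_j:t\in[M],\,j\in[K]\}$ has at least $n^3/(2K)$ additive quadruples. A flat of dimension $d$ contains at most $(d+1)n/K$ of its elements. The exponent 1 of $K$ in Corollary 6 is therefore optimal.

## VI. Proofs of the Main Results

**Proof of Theorem 1.** We use three lemmas, which are proved in Section VII. The first records the consequences of extremality.

**Lemma 7.** *The distributions of Procedure 1 have the following properties.*

*(a) For every $g:S\to[0,\infty)$,*
$$\mathbb E_{R\sim Q}\prod_{i\in R}g(i)\le(\mathbb E_\pi g^p)^{q/p}.$$

*(b) $\Pr_{R\sim Q}[i\in R]=q\,\pi(i)$ for all $i\in S$. In particular, each $X_t$ has law $\pi$.*

*(c) $H(Q)\ge\log|\mathcal C|-\frac qp\big(\log n-H(\pi)\big)$.*

The second lemma removes the dependence on the coefficients.

**Lemma 8.** *There are positive multiples $\mathbf x_i$ of $\mathbf v_i$, for $i\in S$, and a random pair $(R,\ell)$ with $R\sim Q$, $\ell\in R$ and $\ell\sim\pi$, such that with probability one*
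$$\mathbf x_\ell=\sum_{j\in R\setminus\{\ell\}}b_j\,\mathbf x_j\qquad\text{for some scalars with }|b_j|\le1 .$$

Fix such a pair $(R,\ell)$. Call a function $\varphi:S\to[0,\infty)$ *dominated* if, with probability one,
$$\varphi(\ell)\le\sum_{j\in R\setminus\{\ell\}}\varphi(j).$$
The third lemma is the upper bound on coherence.

**Lemma 9.** *For every dominated $\varphi$ and every probability distribution $\pi'$ on $S$,*
$$(\mathbb E_\pi\varphi^2)^{1/2}\le C_{p,q}\,\mathbb E_\pi\varphi,\tag{3}$$
$$\mathbb E_{\pi'}\varphi\le C_{p,q}\,\big(1+D(\pi'\|\pi)\big)^{\kappa/2}\,\mathbb E_\pi\varphi .\tag{4}$$
*For fixed $q$, the constant is bounded when $p$ ranges over a compact subset of $(1,2)$.*

Let $d=\dim\mathcal U$. The vectors $\mathbf x_i$ span $\mathcal U$, and $\pi$ is positive on $S$. After an invertible linear map of $\mathcal U$, which preserves Lemma 8, we may assume that $\sum_i\pi(i)\mathbf x_i\mathbf x_i^*$ is the identity on $\mathcal U$. Then
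$$\mathbb E\|\mathbf x_\ell\|^2=d,\qquad\mathbb E_\pi\varphi_i\le(\mathbb E_\pi\varphi_i^2)^{1/2}=1\quad(i\in S).\tag{5}$$

By Lemma 8 and the triangle inequality, the function $j\mapsto\|\mathbf x_j\|$ is dominated, and so is every row $\varphi_i$. Applying (3) to the first function gives
$$\sqrt d\le C_{p,q}\,\mathbb E\|\mathbf x_\ell\| .\tag{6}$$

Since $S$ is finite, the domination inequality holds for all rows simultaneously, including the row indexed by $\ell$. Hence
$$\|\mathbf x_\ell\|=\varphi_\ell(\ell)\le\sum_{j\in R\setminus\{\ell\}}\varphi_\ell(j)\le\sum_{i,j\in R,\ i\ne j}\varphi_i(j).$$
Taking expectations,
$$\mathbb E\|\mathbf x_\ell\|\le q(q-1)\,\mathbb E\,\varphi_{X_1}(X_2).\tag{7}$$

Let $\pi_i$ be the law of $X_2$ given $X_1=i$. By Lemma 7(b),
$$\sum_i\pi(i)D(\pi_i\|\pi)=I(X_1;X_2).$$
Apply (4) to $\varphi_i$ and $\pi_i$, use (5), and average over $i\sim\pi$. Since $\kappa/2<1$, Jensen's inequality gives
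$$\mathbb E\,\varphi_{X_1}(X_2)\le C_{p,q}\big(1+I(X_1;X_2)\big)^{\kappa/2}.\tag{8}$$
Combining (6), (7) and (8) proves the theorem. ∎

**Proof of Theorem 2.** Define $p$ by
$$\frac qp=q-1-\frac1\gamma .$$
The condition $\gamma>2/(q-2)$ gives $q/(q-1)<p<2$. Moreover $p-1=(\gamma+1)/((q-1)\gamma-1)$, so the exponent in (2) equals $\kappa_q(\gamma)$.

By Assumption 1, the tuple $(X_1,\dots,X_{q-1})$ leaves at most $\Delta$ possibilities for $R$. Subadditivity of entropy gives
$$H(Q)\le\log\Delta+(q-1)H(\pi)-I(X_1;X_2).$$
On the other hand, Lemma 7(c) gives
$$H(Q)\ge\log(\delta\Delta)+(q-1)\log n-\frac qp\big(\log n-H(\pi)\big).$$
Together, these yield
$$I(X_1;X_2)+\frac1\gamma\big(\log n-H(\pi)\big)\le\log\frac1\delta .\tag{9}$$

Both terms on the left are nonnegative. The bound on the first term and Theorem 1 give the dimension estimate. The bound on the second gives
$$|S|\ge\exp H(\pi)\ge\delta^\gamma n.$$
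This proves (i).

For (ii), let $\gamma\ge3$. Then $p$ stays in a compact subset of $(1,2)$, so the constant in (i) depends only on $q$. The denominator of $\kappa_q(\gamma)$ equals $2\log(q-1)-z$, where
$$z=-\log\Big(1-\frac{q}{(q-1)(\gamma+1)}\Big)\le\frac2{\gamma+1}\le\frac12 .$$
Therefore
$$\kappa_q(\gamma)\le1+\frac{z}{\log4-1/2}\le1+\frac3\gamma.$$
Taking $\gamma=3+\log L(\delta)$ gives $L(\delta)^{\kappa_q(\gamma)}\le e^3L(\delta)$. ∎

**Proof of Theorem 3.** Replace each point $\mathbf a$ by the vector $(\mathbf a,1)$. Three distinct collinear points then form a relation. The points whose vectors lie in a given subspace of dimension $d$ lie in a flat of dimension at most $d-1$.

On each special line with $r\ge3$ points, label the points by $\mathbb Z/r\mathbb Z$. Put into $\mathcal C$ every triple of distinct points of that line whose labels sum to $0$, $1$ or $2$. For a given pair on the line there are three distinct candidates for the third label, and at most two of them belong to the pair. Thus

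$$\text{every special pair lies in at least one and at most three members of }\mathcal C.\tag{10}$$

It follows that $|\mathcal C|\ge\delta n^2/3$. So Assumption 1 holds with $q=3$, $\Delta=3$ and $\delta/9$ in place of $\delta$. Apply Theorem 2(i). ∎

**Proof of Theorem 4.** Use the vectors and the family $\mathcal C$ from the preceding proof. By (10), every point lies in at least $\delta n/2$ triples.

We choose flats one at a time. Let $T$ be the set of points not yet covered, and suppose that $|T|\ge\delta n/7$. At least $|T|\delta n/6\ge\delta^2n^2/42$ triples meet $T$. These triples satisfy Assumption 1 with $\Delta=3$ and $\delta'=\delta^2/126$.

Apply Procedure 1 to this subfamily, with $p$ as in the proof of Theorem 2. The resulting set $S$ spans a flat of dimension at most $C_\gamma L(\delta)^{\kappa_3(\gamma)}$.

Every triple of the subfamily meets $T$, so $\pi(T)\ge1/3$ by Lemma 7(b). Also,
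$$H(\pi)\le\log2+\pi(T)\log|S\cap T|+(1-\pi(T))\log n .$$
Together with (9), this gives
$$\log\frac{n}{|S\cap T|}\le3\Big(\log2+\gamma\log\frac1{\delta'}\Big).$$
The new flat therefore covers at least $(\delta')^{3\gamma}n/8$ new points. After at most $8(\delta')^{-3\gamma}$ steps we have $|T|<\delta n/7$.

Let $i$ be a point that is still uncovered. By (10), at most $3|T|<\delta n/2$ of its triples contain another point of $T$. So some triple through $i$ has both of its other points covered, and $i$ lies in the affine span of two chosen flats, possibly equal.

The affine spans of all pairs of chosen flats thus cover the configuration. Their dimensions obey the same bound with a larger constant. Their number is at most $64(\delta')^{-6\gamma}\le(12/\delta)^{13\gamma}$. ∎

**Proof of Theorem 5.** Define $p\in(1,2)$ by $q/p=q/2+\varepsilon$. We have $I(X_1;X_2)\le\log n$ and $\kappa<2$. With the constant of Theorem 1, the hypothesis gives $|S|\le s$, and hence $H(\pi)\le\log s$.

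Subadditivity gives $H(Q)\le qH(\pi)$. By Lemma 7(c),
$$\log|\mathcal C|\le\frac qp\log n+\Big(q-\frac qp\Big)H(\pi)\le\Big(\frac q2+\varepsilon\Big)\log n+\Big(\frac q2-\varepsilon\Big)\log s .$$
This is the stated bound. ∎

**Proof of Corollary 6.** If $K>n/8$, a single point suffices. Suppose that $K\le n/8$. At most $4n^2$ solutions repeat an element, so at least $n^3/(2K)$ solutions have four distinct entries.

In characteristic zero, four distinct elements admit at most one pairing with equal sums. Each 4-set thus accounts for at most eight solutions, and there are at least $n^3/(16K)$ such sets. They are relations among the vectors $(a,1)$, and any three elements lie in at most three of them.

Apply Theorem 2(i) with $q=4$, $\Delta=3$, $\delta=1/(48K)$ and $\gamma=1+\varepsilon$. ∎

## VII. Proofs of Intermediate Results

**Proof of Lemma 7.** A maximizer of (1) exists by compactness. The constant function $n^{-1/p}$ shows that
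$$\lambda\ge|\mathcal C|\,n^{-q/p}>0 .$$
The distribution $Q$ is supported on relations contained in $S$.

(a) Extend $g$ by zero outside $S$. By the definition of $\lambda$ and homogeneity,
$$\sum_{R\in\mathcal C}\prod_{i\in R}f(i)g(i)\le\lambda\Big(\sum_if(i)^pg(i)^p\Big)^{q/p}.$$
Divide by $\lambda$.

(b) Apply (a) to the function equal to $1+t$ at $i$ and to 1 elsewhere, where $|t|<1$. This gives
$$1+t\Pr[i\in R]\le\big(1+\pi(i)((1+t)^p-1)\big)^{q/p}.$$
Equality holds at $t=0$, so the derivatives at $t=0$ agree.

(c) By (b),
$$H(Q)=\log\lambda-\sum_{i\in S}q\,\pi(i)\log f(i)=\log\lambda+\frac qpH(\pi).$$
Now use the lower bound on $\lambda$. ∎

**Proof of Lemma 8.** For $u\in\mathbb R^S$, define
$$F(u)=\mathbb E_{R\sim Q}\max_{i\in R}\big(\log|c_{R,i}|+u_i\big)-\sum_{i\in S}\pi(i)u_i .$$
Bound each maximum below by the average over $R$. By Lemma 7(b), the terms involving $u$ cancel, so $F$ is bounded below. It is convex and piecewise linear with finitely many pieces. It therefore attains its minimum at some $u$, where $0$ is a subgradient.

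The subdifferential of a maximum of affine functions is the convex hull of the gradients of the active functions. Consequently, for each $R$ with $Q(R)>0$ there is a probability distribution $w_R$, supported on the indices that attain the maximum for $R$, such that
$$\sum_RQ(R)\,w_R=\pi .$$
Draw $R\sim Q$ and then $\ell\sim w_R$. The law of $\ell$ is $\pi$.

Put $\mathbf x_i=e^{-u_i}\mathbf v_i$. The relation $R$ becomes
$$\sum_{i\in R}c_{R,i}\,e^{u_i}\,\mathbf x_i=0,$$
and its coefficient at $\ell$ has the largest modulus. Divide by that coefficient. ∎

**Proof of Lemma 9.** Set
$$\rho=p-1\in(0,1),\qquad A=\frac{q-1}{\rho},\qquad\beta=\frac{\log A}{\log(1/\rho)}>1 .$$
Then $A=\rho^{-\beta}$ and $1-1/\beta=\kappa/2$.

We may assume that $\varphi$ is not identically zero. Let $Z(s)=\mathbb E_\pi e^{s\varphi}$. When $\varphi$ is a row $\varphi_i$, this is the exponential generating function of its coherence values. Domination and both conclusions are invariant under scaling, so we may assume that $Z(1)=3$.

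*Step 1: a recursion for $Z$.* Let $s\ge0$. Since $1/p+\rho/p=1$, domination gives
$$s\varphi(\ell)\le\frac sp\,\varphi(\ell)+\frac{\rho s}{p}\sum_{j\in R\setminus\{\ell\}}\varphi(j).\tag{11}$$
Define $g>0$ by
$$g^p=\frac{e^{s\varphi}}{Z(s)}+\frac{e^{\rho s\varphi}}{Z(\rho s)} .$$
Then $\mathbb E_\pi g^p=2$, and pointwise
$$e^{s\varphi/p}\le Z(s)^{1/p}g,\qquad e^{\rho s\varphi/p}\le Z(\rho s)^{1/p}g .$$
Exponentiate (11) and take expectations. Using $\ell\sim\pi$ and Lemma 7(a), we obtain
$$Z(s)\le Z(s)^{1/p}Z(\rho s)^{(q-1)/p}\;\mathbb E\prod_{i\in R}g(i)\le Z(s)^{1/p}Z(\rho s)^{(q-1)/p}\,2^{q/p}.$$
Equivalently,
$$\rho\log Z(s)\le(q-1)\log Z(\rho s)+q\log2 .$$
For $q\ge3$ we have $3\rho+q\log2\le3(q-1)$. Hence the nondecreasing function $\Lambda=3+\log Z$ satisfies
$$\Lambda(s)\le A\,\Lambda(\rho s).\tag{12}$$

*Step 2: growth of $Z$.* Let $s\ge1$, and let $k$ be the least nonnegative integer with $\rho^ks\le1$. Then $A^k=\rho^{-k\beta}\le As^\beta$. Iterating (12) and using $\Lambda(1)\le5$, we get
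$$\log Z(s)\le5A\,s^\beta\qquad(s\ge1).\tag{13}$$

*Step 3: a lower bound on the mean.* Let $B=5A\,2^\beta$, so that $Z(2)\le e^B$. Pointwise,
$$e^\varphi-1\le e^B\varphi+e^{2\varphi-B}.$$
Indeed, the first term on the right suffices when $\varphi\le B$, and the second suffices otherwise. Taking expectations gives $2\le e^B\,\mathbb E_\pi\varphi+1$, so
$$\mathbb E_\pi\varphi\ge e^{-B}.\tag{14}$$

*Step 4: conclusion.* Since $\varphi^2\le2e^\varphi$, we have $\mathbb E_\pi\varphi^2\le6$. With (14), this proves (3).

Write $D=D(\pi'\|\pi)$. The relative entropy of $\pi'$ with respect to $\pi e^{s\varphi}/Z(s)$ is nonnegative, which means that
$$s\,\mathbb E_{\pi'}\varphi\le D+\log Z(s).$$
Take $s=(1+D)^{1/\beta}$ and apply (13). This gives
$$\mathbb E_{\pi'}\varphi\le(1+5A)(1+D)^{\kappa/2}.$$
With (14), this proves (4).

Both inequalities hold with $C_{p,q}=(1+5A)e^B$, which is continuous in $p\in(1,2)$. ∎
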